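\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

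\begin{document}
\title[Rigidity and universality for stochastic parabolic equations]{Rigidity and universality for stochastic parabolic equations on the torus with deterministic analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\dd y=(\Delta y-ay)\dd t+by\dd W$ on the $n$-torus, with one Brownian motion and deterministic coefficients that are analytic in space. For time-independent coefficients we determine exactly when one scalar measurement at one time bounds, in mean square, the whole state at an earlier positive time. This happens if and only if no variable absent from the noise can be separated and the images of the sensor under the symmetries of the coefficients are linearly independent. Under these conditions one scalar control with a square integrable profile drives the backward equation to zero. For all time-independent coefficients we deduce that approximate controllability by an adapted drift control requires the control set to accumulate at the terminal time, and that deterministic controls never suffice. Both conclusions can fail when the coefficients are only measurable in time. For $n\ge2$ and generic deterministic coefficients in a class of plane waves, the solutions with deterministic initial data are dense among all random terminal states. Deterministic controls then approximate every random target if and only if the control set accumulates at the initial time. This disproves the necessity part of a theorem of Liu and Wu.
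\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Motivation and deterministic background}

Two facts shape the control theory of the deterministic heat equation. The first is that the terminal values of free solutions are dense, by backward uniqueness. An approximate control may therefore be switched off well before the terminal time. The second is that a scalar sensor sees little. On an interval, observability from a point depends on the arithmetic properties of that point \cite{Dolecki}. In higher dimension M\"untz's theorem rules out every scalar sensor, even if it is read over a whole time interval.

Under multiplicative noise the two matters become parts of one question. The terminal values of free solutions with deterministic initial data form a subspace of $L^{2}(\Omega;L^{2}(\T^{n}))$, and we ask how large its closure is. At one extreme the closure is the whole space, so that any dependence on the noise can be programmed in advance. We call this universality. At the other extreme it is a graph over a single scalar measurement. We call this rigidity. We show that both extremes occur for deterministic coefficients, and we classify the rigid cases when the coefficients do not depend on time.

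\subsection*{Stochastic controllability and the terminal time}

Tang and Zhang \cite{TZ} proved null controllability of backward stochastic parabolic equations by a control distributed in an open set, and of forward equations by two controls. L\"u \cite{Lu2011} showed that one drift control is enough for the forward equation if the noise coefficient is constant in space. He also showed that approximate controllability then holds exactly when the control times accumulate at the terminal time $T$. L\"u and Wang \cite{LW26} reached spatially analytic noise coefficients on the torus. Huang and Liu \cite{HL26} showed that null controllability can fail in every Gevrey class of order larger than one.

Liu and Wu \cite{LiuWu} extended the results of \cite{LW26} to equations with a potential and to arbitrary measurable control sets $D\subset\T^{n}\times(0,T)$. Their Theorem~2.4 asserts that L\"u's criterion persists throughout the analytic class, the explanation being that a control which stops early cannot respond to the later noise. Their proof of sufficiency is correct. Their proof of necessity solves an ill-posed problem, see Remark~\ref{rem:gap}. What is at stake is the density question above. It was raised, on bounded domains, by Barbu and R\"ockner \cite[Remark~3.1]{BR}, who proved density for each fixed sample path and asked about density in mean square. Liu and Wu also leave aside the observability of the forward equation and the control of the backward one \cite[Remarks~2.8 and 2.10]{LiuWu}.

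\subsection*{Contributions and comparison with existing work}

All coefficients below are deterministic and analytic in space, and there is one Brownian motion. The first three results concern time-independent coefficients.

The first result, Theorem~\ref{thm:obs}, is a necessary and sufficient condition for the estimate
\[
\E\norm{y(\tau)}^{2}\le C\,\E\abs{\langle y(T),g\rangle}^{2},\qquad0<\tau<T,
\]
where $g$ is an arbitrary distribution. Separation of variables and symmetry are the only obstructions. There is no genericity, smallness or arithmetic assumption, the dimension is arbitrary, and the noise coefficient may depend on one variable only.

The second result, Theorem~\ref{thm:ctrl}, assumes that the variables do not separate. It identifies the profiles $g\in L^{2}(\T^{n})$ for which a scalar control $u(t)g(x)$ null controls the backward equation.

The third result, Theorem~\ref{thm:rigid}, holds for every time-independent pair of coefficients. The free terminal states are never dense. The criterion of \cite{LiuWu} is therefore true in this class, and deterministic controls never give approximate controllability.

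The fourth result, Theorem~\ref{thm:univ}, shows that this is reversed for suitable coefficients that are bounded and measurable in time, in every dimension $n\ge2$. The free terminal states are dense. Adapted controls give approximate controllability from every set of positive measure. Deterministic controls, which use no information on the noise, give it exactly when $D$ accumulates at $t=0$. For $n\ge3$ one may take $b=\cos x_{1}$ and an arbitrarily small potential. Thus \cite[Theorem~2.4]{LiuWu} is false as stated, already for deterministic coefficients.

Several ingredients come from elsewhere. The analytic energy estimate is that of \cite{LW26,LiuWu} in the form of Foias and Temam \cite{FT}. The final iteration is a discrete version of the subquadratic telescoping recalled in \cite[Lemma~3.6]{LiuWu}. Hairer and Rosati \cite{HR} used translation invariant noise to push energy towards low frequencies, and Fadili \cite{Fadili} obtained a Kalman condition in terms of noncommutative words for finite systems with distributed control. The operation $(f,h)\mapsto\nabla f\cdot\nabla h$ generates new directions in bilinear control \cite{DN,DPU}. Lemma~\ref{lem:geom} is akin to the Laplacian algebras of Mendes and Radeschi \cite{MR} and to the rigidity of Riemannian foliations of compact flat manifolds \cite{Walschap}. The transfer between Fourier modes by a potential goes back to Meshkov \cite{Meshkov}, and the repeated projections in the proof of Theorem~\ref{thm:univ} imitate the Zeno effect \cite{MS}.

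Rigidity needs two further steps. We identify the geometry of the algebra generated by the commutators of $b$ with $\Delta-a$, and we recover its words of length $L$ from the Wiener chaos at the cost $L^{CL}$. For universality we store the solution at a high frequency in a direction which the coefficients momentarily ignore. There a very small potential can act on it as an arbitrary differential operator with constant coefficients.

\subsection*{Organisation}

The results are stated and discussed in Section~\ref{sec:formulation}. The tools are developed in Section~\ref{sec:aux} and assembled in Section~\ref{sec:proof}.

\section{Problem formulation and main results}\label{sec:formulation}

\subsection{Notation and the equations}\label{subsec:notation}

Let $\Lambda_{0}=2\pi\Z^{n}$ and $\T^{n}=\R^{n}/\Lambda_{0}$. Functions and distributions on $\T^{n}$ are identified with periodic ones on $\R^{n}$. They are real unless stated otherwise. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and the pairing of $L^{2}=L^{2}(\T^{n})$, and $\partial_{v}=v\cdot\nabla$. For $e_{k}(x)=e^{ik\cdot x}$ and $f=\sum_{k}\hat f(k)e_{k}$, the frequencies of $f$ are those $k$ with $\hat f(k)\ne0$. For $r\ge0$ let $X_{r}$ be the space of functions with
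\[
\abs{f}_{r}=\sum_{k}e^{r\abs{k}_{1}}|\hat f(k)|<\infty,\qquad\abs{k}_{1}=\abs{k_{1}}+\dots+\abs{k_{n}}.
\]
It is a separable Banach algebra. Its elements extend holomorphically to $\{\abs{\operatorname{Im}\zeta_{j}}<r\text{ for all }j\}$ with the bound $\abs{f}_{r}$. Every real analytic function on $\T^{n}$ lies in $X_{R}$ for some $R>0$.

Let $W$ be a scalar Brownian motion and $\mathbb F=(\cF_{t})$ its augmented natural filtration. The subscripts $\cF_{t}$ and $\mathbb F$ indicate $\cF_{t}$-measurable variables and progressively measurable processes. Throughout, $T>0$, $R>0$ and
\begin{equation}\label{eq:coef}
a,b\in L^{\infty}(0,T;X_{R})\quad\text{are real and deterministic.}
\end{equation}
Such coefficients satisfy the hypotheses of \cite{LiuWu}. The free equation is
\begin{equation}\label{eq:fwd}
\dd y=(\Delta y-ay)\dd t+by\dd W(t),\qquad y(0)=y_{0}\in L^{2}.
\end{equation}
Its solution operator from time $s$ to time $t$ is denoted by $S(t,s)$. It is bounded from $L^{2}_{\cF_{s}}(\Omega;H^{j})$ to $L^{2}_{\cF_{t}}(\Omega;H^{j})$ for every Sobolev space $H^{j}$. We refer to \cite{LZ} for well-posedness and duality. For a measurable set $D\subset\T^{n}\times(0,T)$ the controlled equation is
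\begin{equation}\label{eq:ctrl}
\dd y=(\Delta y-ay+\chi_{D}u)\dd t+by\dd W(t),\qquad y(0)=y_{0}.
\end{equation}
Put $\cH=L^{2}_{\cF_{T}}(\Omega;L^{2})$. We say that \eqref{eq:ctrl} is approximately controllable by adapted controls if, for every $y_{0}$, the states $y(T)$ with $u\in L^{2}_{\mathbb F}(0,T;L^{2})$ are dense in $\cH$. Approximate controllability by deterministic controls means the same with $u\in L^{2}(0,T;L^{2})$. The targets are random in both cases. For $g\in L^{2}$ and a measurable set $I\subset(0,T)$ we also consider the backward equation
\begin{equation}\label{eq:bwd}
\dd z+\Delta z\dd t=\big(az-bZ+\chi_{I}(t)u(t)g\big)\dd t+Z\dd W(t),\qquad z(T)=z_{T}\in\cH,
\end{equation}
with a scalar control $u\in L^{2}_{\mathbb F}(0,T;\R)$.

The next two definitions concern time-independent coefficients.

\begin{definition}[Splitting]\label{def:split}
The pair $(a,b)$ splits if there is a subspace $V\neq\{0\}$ of $\R^{n}$ such that $\partial_{v}b=0$ and $\partial_{v}\partial_{w}a=0$ for all $v\in V$ and $w\in V^{\perp}$.
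\end{definition}

Equivalently, there is a decomposition
\begin{equation}\label{eq:split}
a=a_{1}+a_{2},\quad\text{with the frequencies of $a_{1}$ and $b$ in $V^{\perp}$ and those of $a_{2}$ in $V$.}
\end{equation}
After enlarging $V$ we may assume that $V^{\perp}$ is spanned by the frequencies of $a_{1}$ and $b$.

Let $G$ be the group of Euclidean isometries $\gamma$ of $\R^{n}$ with $a\circ\gamma=a$ and $b\circ\gamma=b$. Its elements need not descend to the torus. Suppose that $(a,b)$ does not split. The translations in $G$ then form a closed group $\Lambda\supset\Lambda_{0}$ containing no line, hence a lattice. The linear parts of the elements of $G$ preserve $\Lambda$, so they are finite in number. Thus $\Lambda_{0}$ has a finite index $q$ in $G$. We fix representatives $\gamma_{1}=\mathrm{id},\gamma_{2},\dots,\gamma_{q}$ of the cosets $\Lambda_{0}\gamma$.

\begin{definition}[Admissible sensor]\label{def:adm}
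Assume that $(a,b)$ does not split. A distribution $g$ on $\T^{n}$ is admissible if $g\circ\gamma_{1},\dots,g\circ\gamma_{q}$ are linearly independent on $\R^{n}$.
\end{definition}

Admissible functions in $L^{2}$ always exist. Indeed, take the indicator of a small ball around a point with trivial stabiliser in $G$. Its $q$ images have disjoint supports.

\subsection{Main results}\label{subsec:results}

We begin with the classification, on which the next two theorems depend.

\begin{theorem}[Observability from one measurement]\label{thm:obs}
Let $a$ and $b$ be real analytic and independent of time. Let $g$ be a distribution on $\T^{n}$ and let $0<\tau<T$. There is a constant $C$ such that every solution of \eqref{eq:fwd} satisfies
\begin{equation}\label{eq:obs}
\E\norm{y(\tau)}^{2}\le C\,\E\abs{\langle y(T),g\rangle}^{2}
\end{equation}
if and only if $(a,b)$ does not split and $g$ is admissible. In that case there is $C=C(a,b,g,\tau,T)$ with
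\begin{equation}\label{eq:obs2}
\sup_{\tau\le s\le T}\E\norm{y(s)}^{2}\le C\inf_{\tau\le t\le T}\E\abs{\langle y(t),g\rangle}^{2}.
\end{equation}
\end{theorem}

\begin{theorem}[Null controllability by a scalar control]\label{thm:ctrl}
Let $a$ and $b$ be real analytic and independent of time, and assume that $(a,b)$ does not split. Let $g\in L^{2}$ and $\abs{I}>0$. Then $g$ is admissible if and only if for every $z_{T}\in\cH$ there is $u\in L^{2}_{\mathbb F}(0,T;\R)$ such that the solution of \eqref{eq:bwd} satisfies $z(0)=0$.
\end{theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $a$ and $b$ be real analytic and independent of time. Then the following assertions hold for every measurable $D$.
\begin{enumerate}
\item The space $S(T,0)L^{2}$ is not dense in $\cH$.
\item Equation \eqref{eq:ctrl} is approximately controllable by adapted controls if and only if
\begin{equation}\label{eq:terminal}
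\abs{D\cap(\T^{n}\times(T-\delta,T))}>0\qquad\text{for all }\delta\in(0,T).
\end{equation}
\item It is not approximately controllable by deterministic controls.
\end{enumerate}
\end{theorem}

We turn to time-dependent coefficients. A plane wave is a function whose frequencies lie on a line through the origin, that is, a function of $\ell\cdot x$ for some $\ell\in\Z^{n}$. Fix $R>0$ and $\varepsilon_{0}>0$. Let $\cP\subset X_{R}\times X_{R}$ be one of the following two sets.
\begin{itemize}
\item[(I)] For $n\ge2$, the pairs $(a,b)$ of plane waves with a common line and with $\abs{a}_{R},\abs{b}_{R}\le\varepsilon_{0}$.
\item[(II)] For $n\ge3$, the pairs $(a,b_{0})$ in which $a$ is a plane wave with $\abs{a}_{R}\le\varepsilon_{0}$. Here $b_{0}\in X_{R}$ is any fixed nonconstant function of $x_{1},\dots,x_{n-2}$.
\end{itemize}
Both sets are closed and bounded. Hence the space $L^{2}(0,T;\cP)$ of measurable $\cP$-valued functions, with the distance of $L^{2}(0,T;X_{R}\times X_{R})$, is complete, and its elements satisfy \eqref{eq:coef}. The line may vary with time.

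\begin{theorem}[Universality]\label{thm:univ}
Let $\cP$ be as in \textup{(I)} or \textup{(II)}. For all $(a,b)$ in a dense $G_{\delta}$ subset of $L^{2}(0,T;\cP)$, the following assertions hold for every measurable $D$.
\begin{enumerate}
\item The space $S(T,0)L^{2}$ is dense in $\cH$.
\item Equation \eqref{eq:ctrl} is approximately controllable by adapted controls if and only if $\abs{D}>0$.
\item It is approximately controllable by deterministic controls if and only if
\begin{equation}\label{eq:initial}
\abs{D\cap(\T^{n}\times(0,\delta))}>0\qquad\text{for all }\delta\in(0,T).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{The structure of the reachable set}\label{subsec:structure}

In the last two theorems the control statements follow from the statement on the free flow. For $0\le s<T$ let $\cH_{s}$ be the space of elements of $\cH$ that are measurable with respect to the increments of $W$ on $[s,T]$. Put $\cR_{s}=S(T,s)L^{2}\subset\cH_{s}$, the data at time $s$ being deterministic.

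\begin{proposition}[Reduction to the free flow]\label{prop:red}
Assume \eqref{eq:coef}.
\begin{enumerate}
\item If $\cR_{0}$ is dense in $\cH$, then assertions \textup{(2)} and \textup{(3)} of Theorem~\ref{thm:univ} hold.
\item If $\cR_{s}$ is dense in $\cH_{s}$ for no $s\in(0,T)$, then assertions \textup{(2)} and \textup{(3)} of Theorem~\ref{thm:rigid} hold.
\end{enumerate}
\end{proposition}

\subsection{Remarks}\label{subsec:remarks}

\begin{remark}[Examples]
For $n=1$ the pair splits exactly when $b$ is constant. For $a=0$ it splits exactly when the frequencies of $b$ do not span $\R^{n}$. On $\T^{2}$ the pair $a=\cos(x_{1}+x_{2})$, $b=\cos x_{1}$ does not split, although the noise ignores $x_{2}$. For $b=\sum_{j=1}^{n}j(\cos x_{j}+\sin2x_{j})$ and any analytic $a$, a comparison of Fourier coefficients gives $G=\Lambda_{0}$. Every nonzero distribution then satisfies \eqref{eq:obs2}, including each point mass and the constant $1$.
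\end{remark}

\begin{remark}[Point sensors]
If $(a,b)$ does not split, then $g=\delta_{x_{0}}$ is admissible exactly when $x_{0}$ has trivial stabiliser in $G$. In that case the $g\circ\gamma_{j}$ have disjoint supports. If instead $\gamma\neq\mathrm{id}$ fixes $x_{0}$, then the sum of the translates of $g$ over $\Lambda/\Lambda_{0}$ is invariant under $\gamma$, and this is a nontrivial linear relation. For $a=0$ and $b=2\cos x$, the example of frequency mixing in \cite[Remark~2.7]{LiuWu}, the admissible points are all $x_{0}\notin\pi\Z$.
\end{remark}

\begin{remark}[The necessity argument of Liu and Wu]\label{rem:gap}
In \cite[Section~4.4]{LiuWu} the integrand $Z$ is prescribed and the equation $\dd z=(-\Delta z+az-bZ)\dd t+Z\dd W$ is solved forward in time. This is the ill-posed direction. The term $2\norm{\nabla z}^{2}$ enters the energy identity with the unfavourable sign and cannot be discarded. Theorem~\ref{thm:univ} shows that no other argument can replace it in the stated generality. The observability and null controllability theorems of \cite{LiuWu} do not use this step.
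\end{remark}

\begin{remark}[Scope]
The coefficients in Theorem~\ref{thm:univ} are generic only within the classes (I) and (II), and no regularity in time is claimed for them. We do not decide whether universality can occur for deterministic coefficients when $n=1$, or when the coefficients are continuous in time. The proof gives no useful bound on the size of the controls. Domains with boundary are not treated.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

We put $\rho=\min\{R/2,1\}$. Constants $C$ and $c$ may change from line to line. In Sections~\ref{subsec:algebra}--\ref{subsec:chaos} the coefficients are independent of time and $A=\Delta-a$.

\subsection{Spatial analyticity}\label{subsec:analytic}

Let $M_{r}$ be the Fourier multiplier with symbol $e^{r\abs{k}_{1}}$.

\begin{lemma}[Analytic smoothing]\label{lem:smooth}
Assume \eqref{eq:coef}. For $0\le s<t\le T$ and $\phi\in L^{2}_{\cF_{s}}(\Omega;L^{2})$,
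\begin{equation}\label{eq:smooth}
\E\norm{M_{R}S(t,s)\phi}^{2}\le e^{C/(t-s)}\,\E\norm{M_{-R}\phi}^{2}.
\end{equation}
In particular $\E\abs{S(t,s)\phi}_{\rho}^{2}\le Ce^{C/(t-s)}\E\norm{\phi}^{2}$.
\end{lemma}

\begin{proof}
Let $\theta$ be affine with $\theta(s)=-R$ and $\theta(t)=R$. Let $m=m(r)$ be the bounded multiplier with symbol $\exp(\theta(r)\min\{\abs{k}_{1},K\})$. Its values at $k+l$ and at $k$ have ratio at most $e^{R\abs{l}_{1}}$, so $\norm{m(fh)}\le\abs{f}_{R}\norm{mh}$ by Young's inequality. For $Y(r)=m(r)S(r,s)\phi$, It\^o's formula gives
\[
\frac{\dd}{\dd r}\E\norm{Y}^{2}\le\E\big(-2\norm{\nabla Y}^{2}+2\sqrt n\,\theta'\norm{\nabla Y}\norm{Y}+C\norm{Y}^{2}\big)\le\Big(\frac{n\theta'^{2}}{2}+C\Big)\E\norm{Y}^{2}.
\]
Since $\theta'=2R/(t-s)$, Gronwall's lemma and the limit $K\to\infty$ give \eqref{eq:smooth}. The last assertion follows from the Cauchy--Schwarz inequality.
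\end{proof}

\subsection{The commutator algebra}\label{subsec:algebra}

Let $B_{0}$ be multiplication by $b$ and put $B_{k+1}=B_{k}A-AB_{k}$. A word is a product $B_{\alpha_{m}}\cdots B_{\alpha_{1}}$, and its length is $m+\abs{\alpha}$. The identity is the word of length zero. Let $\sU$ be the real linear span of the words. It is an algebra of differential operators with analytic periodic coefficients. It is stable under $P\mapsto[A,P]$, and under formal adjoints because $B_{k}^{*}=(-1)^{k}B_{k}$. Its elements commute with the action of $G$ on functions on $\R^{n}$.

Let $\sA$ be the set of operators of order zero in $\sU$. It is an algebra of analytic periodic functions, and it contains $1$ and $b$. For $f,h\in\sA$,
\begin{equation}\label{eq:gamma}
L_{f}:=[A,f]=2\nabla f\cdot\nabla+\Delta f\in\sU,\qquad\nabla f\cdot\nabla h=\tfrac12[L_{f},h]\in\sA .
\end{equation}
Put $\sH_{x}=\{\nabla f(x):f\in\sA\}$. Fix a point $p$ at which this subspace has maximal dimension, and write $\sH=\sH_{p}$. Let $G'\supset G$ be the group of Euclidean isometries that preserve every $f\in\sA$.

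\begin{lemma}[Level sets of the algebra]\label{lem:geom}
One has $\sH_{x}\subset\sH$ for every $x$. If $\sH=\R^{n}$ and $f(p')=f(p)$ for all $f\in\sA$, then $p'\in G'p$.
\end{lemma}

\begin{proof}
Step 1. We claim that $f_{j}:=\nabla^{j}f(\nabla h,\dots,\nabla h)$ belongs to $\sA$ for all $f,h\in\sA$ and $j\ge0$. Suppose that this holds for some $j$. By polarisation, $\nabla^{j}f(\nabla h_{1},\dots,\nabla h_{j})\in\sA$ for all $h_{i}\in\sA$. Then \eqref{eq:gamma} and the identity
\[
f_{j+1}=\nabla h\cdot\nabla f_{j}-\frac j2\,\nabla^{j}f\big(\nabla\abs{\nabla h}^{2},\nabla h,\dots,\nabla h\big)
\]
give the claim for $j+1$. Note that $f_{j}(x)$ is the $j$th derivative at $t=0$ of the real analytic function $t\mapsto f(x+t\nabla h(x))$.

Step 2. Assume that $\sH=\R^{n}$ and that all functions of $\sA$ agree at $p$ and $p'$. Since $\abs{\nabla h}^{2}\in\sA$, the rule $O\nabla h(p)=\nabla h(p')$ defines an orthogonal map $O$. By Step 1, $f(p+\nabla h(p))=f(p'+\nabla h(p'))$ for all $f,h\in\sA$. Hence $p+v\mapsto p'+Ov$ belongs to $G'$. This proves the second assertion.

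Step 3. We use the following fact twice. If $\alpha$ and $\beta$ are almost periodic and $\alpha(t)+t\beta(t)=0$ on $\R$, then $\beta$ tends to zero at infinity, so $\alpha=\beta=0$. The restriction of a continuous periodic function to a line is almost periodic.

Near $p$ the spaces $\sH_{x}$ form a smooth bundle. Let $w(x)$ be a smooth local section of its orthogonal complement. Let $h\in\sA$ and put $Q=\nabla^{2}h(x)$ and $x_{t}=x+t\nabla h(x)$. The derivative of $h(x_{t})$ with respect to $x$ in the direction $w$ is $\nabla h(x_{t})\cdot(w+tQw)$. By Step 1 its Taylor coefficients at $t=0$ are derivatives of elements of $\sA$ in the direction $w$, so they vanish. The fact above gives
\[
\nabla h(x_{t})\cdot w(x)=0\qquad\text{for all }t\in\R\text{ and all $x$ near $p$}.
\]
Differentiating again in the direction $w$ yields
\[
\nabla^{2}h(x_{t})(w+tQw,w)+\nabla h(x_{t})\cdot\partial_{w}w=0 .
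\]
By the same fact, $\nabla^{2}h(x_{t})(Qw,w)=0$ for all $t$. At $t=0$ this reads $\abs{Qw}^{2}=0$. As $Q$ is symmetric, its range lies in $\sH_{x}$.

Choose $h_{1},\dots,h_{d}\in\sA$ whose gradients form a frame of the bundle near $p$. We have shown that the derivatives of these gradients are linear combinations of the gradients. For a fixed $v\perp\sH$, the functions $\partial_{v}h_{i}$ therefore solve a homogeneous linear differential system along each ray from $p$, with zero initial values. Hence $v\perp\sH_{x}$ near $p$. By analyticity, $\partial_{v}f=0$ on $\R^{n}$ for every $f\in\sA$.
\end{proof}

The algebra also detects the potential.

\begin{lemma}[Pairs that do not split]\label{lem:nonsplit}
Assume that $(a,b)$ does not split. Then $\sH=\R^{n}$ and $G'=G$. Moreover, for every analytic admissible $g$ there are $P_{1},\dots,P_{q}\in\sU$ with
\begin{equation}\label{eq:det}
\det\big((P_{i}g)(\gamma_{j}p)\big)_{1\le i,j\le q}\ne0 .
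\end{equation}
\end{lemma}

\begin{proof}
Step 1. Since $b$ is not constant, $\sH\ne\{0\}$. Call a differential operator horizontal if it involves only derivatives in the directions of $\sH$. We show by induction on the order $k$ that every horizontal $P\in\sU$ commutes with $G'$. For $k=0$ this is the definition of $G'$.

Let $k\ge1$. Choose $h_{1},\dots,h_{d}\in\sA$ whose gradients at $p$ form a basis of $\sH$. Let $\Gamma$ be the determinant of the matrix $(\nabla h_{i}\cdot\nabla h_{j})$ and let $(c_{ij})$ be its adjugate. These functions belong to $\sA$, and $\Gamma\neq0$ on a dense set. The orthogonal projection $\xi_{\sH}$ of a vector $\xi$ onto $\sH$ satisfies
\[
\Gamma\,\xi_{\sH}=\sum_{i,j}c_{ij}(\xi\cdot\nabla h_{j})\nabla h_{i}.
\]
Let $\varsigma$ be the principal symbol of $P$, regarded as a symmetric $k$-linear form. It depends only on the projections of its arguments onto $\sH$. The iterated commutator of $P$ with $h_{i_{1}},\dots,h_{i_{k}}$ equals $k!\,\varsigma(\nabla h_{i_{1}},\dots,\nabla h_{i_{k}})$, so this function belongs to $\sA$. Hence $\Gamma^{k}\varsigma(\xi,\dots,\xi)$ is a homogeneous polynomial in the quantities $\xi\cdot\nabla h_{j}$ with coefficients in $\sA$. There is therefore a combination $P'$ of products $L_{h_{j_{1}}}\cdots L_{h_{j_{k}}}$, with coefficients in $\sA$, such that $\Gamma^{k}P-P'$ has order less than $k$. This difference is a horizontal element of $\sU$, and $P'$ commutes with $G'$. By induction $\Gamma^{k}P$ commutes with $G'$, and so does $P$.

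Step 2. For $f\in\sA$ the operator $[A,L_{f}]=[\Delta,L_{f}]+2\nabla f\cdot\nabla a$ belongs to $\sU$. It is horizontal, because $f$ is constant along $\sH^{\perp}$ by Lemma~\ref{lem:geom}. Since $[\Delta,L_{f}]$ commutes with $G'$, Step 1 shows that $\nabla f\cdot\nabla a$ is $G'$-invariant. Thus $\nabla f\cdot\nabla(a\circ\gamma-a)=0$ for all $f\in\sA$ and $\gamma\in G'$, and so
\[
\partial_{w}(a\circ\gamma-a)=0\qquad\text{for all }w\in\sH\text{ and }\gamma\in G'.
\]
The translations along $\sH^{\perp}$ belong to $G'$. If $\sH^{\perp}\neq\{0\}$, the pair would split with $V=\sH^{\perp}$. Hence $\sH=\R^{n}$, and $a\circ\gamma-a$ is constant for $\gamma\in G'$. The constant is zero, since $a\circ\gamma$ and $a$ have the same maximum. Therefore $G'=G$.

Step 3. Suppose that the vectors $((Pg)(\gamma_{j}p))_{j}$ with $P\in\sU$ do not span $\R^{q}$. Then some nontrivial combination $F=\sum_{j}c_{j}\,g\circ\gamma_{j}$ satisfies $(PF)(p)=0$ for all $P\in\sU$. The principal symbols at $p$ of the products of $k$ operators $L_{h_{i}}$ span all forms of degree $k$. By induction on $k$, all derivatives of $F$ vanish at $p$. Hence $F=0$, contrary to admissibility.
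\end{proof}

\begin{lemma}[Invariance of admissibility]\label{lem:rel}
Assume that $(a,b)$ does not split, let $g$ be a distribution and put $g_{\sigma}=e^{\sigma A}g$. Then $\sigma\mapsto g_{\sigma}$ is continuous from $(0,\infty)$ to $X_{\rho}$. For every $\sigma>0$ the families $(g_{\sigma}\circ\gamma_{j})_{j}$ and $(g\circ\gamma_{j})_{j}$ satisfy the same linear relations.
\end{lemma}

\begin{proof}
For $0\le r\le R$, the operator $A$ generates a strongly continuous semigroup on $X_{r}$ of norm at most $e^{\sigma\abs{a}_{R}}$. Since $g_{\sigma/2}\in L^{2}$, Lemma~\ref{lem:smooth} with $b=0$ gives $g_{\sigma}\in X_{\rho}$, and continuity follows. Choose an integer $M\ge1$ with $M\Lambda\subset\Lambda_{0}$. Then all $g\circ\gamma_{j}$ are distributions on the torus $\R^{n}/M\Lambda_{0}$. On that torus $e^{\sigma A}(g\circ\gamma_{j})=g_{\sigma}\circ\gamma_{j}$ by uniqueness, and $e^{\sigma A}$ is injective by the eigenfunction expansion.
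\end{proof}

\subsection{Words and propagation of smallness}\label{subsec:words}

We use the following consequence of \cite[Theorem~4]{AEWZ}, see also \cite[Proposition~3.2]{LW26}. For every ball $U$ there are $C>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:small}
\norm{\phi}\le C\norm{\phi}_{L^{2}(U)}^{\vartheta}\abs{\phi}_{\rho}^{1-\vartheta}\qquad\text{for all }\phi\in X_{\rho}.
\end{equation}

\begin{lemma}[A short word detects the state]\label{lem:word}
Assume that $(a,b)$ does not split, and let $\mathcal K\subset X_{\rho}$ be a compact set of admissible functions. There is an integer $C_{1}\ge1$ with the following property. If $N\ge1$ is an integer, $g\in\mathcal K$, $\abs{\phi}_{\rho}=1$ and $\norm{\phi}\ge e^{-N}$, then some word $w$ of length at most $C_{1}N$ satisfies $\abs{\langle w\phi,g\rangle}\ge e^{-C_{1}N}$.
\end{lemma}

\begin{proof}
Let $\omega(L)$ be the maximum of $\abs{\langle w\phi,g\rangle}$ over the words of length at most $L$. Covering $\mathcal K$ by finitely many small sets and using \eqref{eq:det}, we may assume that there are fixed $P_{1},\dots,P_{q}\in\sU$ and a ball $U_{0}$ centred at $p$ with
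\begin{equation}\label{eq:det2}
\big|\det\big((P_{i}g)(\gamma_{j}x)\big)\big|\ge c\qquad\text{for }x\in U_{0},\ g\in\mathcal K .
\end{equation}
No constant or ball below depends on $\phi$, $g$, $N$ or $m$.

Step 1. Fix $i$ and put $\psi_{i}=\sum_{j}(\phi\,P_{i}g)\circ\gamma_{j}$. Right multiplication by an element of $G$ permutes the cosets $\Lambda_{0}\gamma_{j}$, so $\psi_{i}$ is $G$-invariant. It is holomorphic and bounded by $C$ for $\abs{\operatorname{Im}\zeta}<\rho/2$. Isometries preserve mean values over $\R^{n}$. Hence
\begin{equation}\label{eq:unfold}
\int_{\T^{n}}f\psi_{i}\dd x=q\,\langle P_{i}^{*}(f\phi),g\rangle\qquad\text{for }f\in\sA .
\end{equation}

By Lemma~\ref{lem:nonsplit} there is $h=(h_{1},\dots,h_{n})\in\sA^{n}$ with $h(p)=0$ and with invertible differential at $p$. Let $Q_{m}$ be the Taylor polynomial of degree $m\ge1$ of $\psi_{i}$ in the analytic coordinates $h$. By Cauchy's inequalities the moduli of its coefficients have sum at most $C^{m}$, and $\abs{\psi_{i}-Q_{m}(h)}\le C2^{-m}$ on a small open ball $U$ centred at $p$. The same bound holds on $GU$ by invariance. On all of $\R^{n}$ we have $\abs{\psi_{i}-Q_{m}(h)}\le C^{m}$.

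Step 2. By Lemmas~\ref{lem:geom} and \ref{lem:nonsplit}, each point outside $GU$ is separated from $p$ by a function of $\sA$. The complement of $GU$ is compact modulo $\Lambda_{0}$, so finitely many functions $f_{l}$ suffice. For small $c>0$, the function $\kappa=1-c\sum_{l}(f_{l}-f_{l}(p))^{2}\in\sA$ satisfies $0\le\kappa\le1$ and $\kappa(p)=1$, and its supremum outside $GU$ is less than one. Replacing $\kappa$ by a fixed power, we obtain
\[
\kappa^{m}\abs{\psi_{i}-Q_{m}(h)}\le C2^{-m}\qquad\text{on }\R^{n}.
\]
Each of $P_{i}^{*},\kappa,h_{1},\dots,h_{n}$ is a fixed combination of words. So $P_{i}^{*}\kappa^{m}Q_{m}(h)$ is a combination of words of length at most $Cm$, with coefficients whose moduli have sum at most $C^{m}$. By \eqref{eq:unfold},
\[
\int_{\T^{n}}\kappa^{m}\psi_{i}^{2}\dd x\le C2^{-m}+C^{m}\omega(Cm).
\]

Step 3. Let $U_{1}\subset U_{0}$ be a small ball on which $\kappa\ge3/4$. By \eqref{eq:det2} and Cramer's rule, $\abs{\phi}\le C\sum_{i}\abs{\psi_{i}}$ on $U_{1}$. Together with \eqref{eq:small} this gives
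\[
c\,e^{-2N/\vartheta}\le\norm{\phi}^{2}_{L^{2}(U_{1})}\le C(2/3)^{m}+C^{m}\omega(Cm).
\]
Take for $m$ a sufficiently large fixed multiple of $N$. The first term on the right is absorbed, and the claim follows.
\end{proof}

\subsection{Wiener chaos and interpolation}\label{subsec:chaos}

Let $\phi$ be smooth and deterministic, let $g$ be a distribution and let $\sigma>0$. Iteration of the mild form of \eqref{eq:fwd} expresses $S(\sigma,0)\phi$ as an orthogonal series of iterated It\^o integrals, convergent in $L^{2}(\Omega;H^{j})$ for every $j$. Hence
\begin{equation}\label{eq:chaos}
\E\abs{\langle S(\sigma,0)\phi,g\rangle}^{2}=\langle\phi,g_{\sigma}\rangle^{2}+\sum_{m\ge1}\int_{0<s_{1}<\dots<s_{m}<\sigma}K_{m}(s)^{2}\dd s,
\end{equation}
where
\[
K_{m}(s)=\big\langle B_{0}e^{(s_{m}-s_{m-1})A}B_{0}\cdots e^{(s_{2}-s_{1})A}B_{0}e^{s_{1}A}\phi,\;g_{\sigma-s_{m}}\big\rangle .
\]
The words appear as the Taylor coefficients of these kernels at the origin.

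\begin{lemma}[Interpolation with a subquadratic cost]\label{lem:interp}
Assume that $(a,b)$ does not split and that $g$ is admissible. Let $0<\tau<T$. There are $N_{0}$ and $C$ such that, for all integers $N\ge N_{0}$, all $\sigma\in[\tau/2,T]$ and all $\phi\in X_{\rho}$,
\begin{equation}\label{eq:interp}
\norm{\phi}^{2}\le e^{-2N}\abs{\phi}_{\rho}^{2}+N^{CN}\,\E\abs{\langle S(\sigma,0)\phi,g\rangle}^{2}.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $\abs{\phi}_{\rho}=1$, and let $\mathcal O\ge0$ be the square root of \eqref{eq:chaos}. We first show that, for large $L$, every word $w$ of length at most $L$ satisfies
\begin{equation}\label{eq:wordbound}
\abs{\langle w\phi,g_{\sigma}\rangle}\le L^{24L}\mathcal O+L^{-24L}.
\end{equation}
This is clear for the identity. Let $1\le m\le L$, put $\delta=L^{-12}$, and assume that $\delta\le\tau/4$. Let $\Sigma$ be the simplex $0\le s_{1}\le\dots\le s_{m}\le\delta$.

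Step 1. The kernel $K_{m}$ is smooth on $\Sigma$. Differentiation in $s_{i}$ replaces the $i$th factor $B_{k}$ by $B_{k+1}$. Thus
\[
\partial^{\alpha}K_{m}(s)=\big\langle B_{\alpha_{m}}e^{(s_{m}-s_{m-1})A}\cdots B_{\alpha_{1}}e^{s_{1}A}\phi,\,g_{\sigma-s_{m}}\big\rangle,\qquad
\partial^{\alpha}K_{m}(0)=\langle B_{\alpha_{m}}\cdots B_{\alpha_{1}}\phi,g_{\sigma}\rangle .
\]
Let $\abs{\alpha}=\nu:=4L$. Expanding the commutators gives $2^{\nu}$ products. Each contains $m$ factors $B_{0}$, $\nu$ factors $A$, and semigroup factors of total duration at most one. The operator $B_{0}$ and the semigroup act on every $X_{r}$ with $0\le r\le\rho$, and $\abs{Af}_{r-\rho/\nu}\le C\nu^{2}\abs{f}_{r}$ for $\rho/\nu\le r\le\rho$. Since $\norm{g_{\sigma-s_{m}}}\le C$, we get $\abs{\partial^{\alpha}K_{m}}\le(C\nu^{2})^{\nu}$ on $\Sigma$. Let $Q$ be the Taylor polynomial of $K_{m}$ at $0$ of degree $\nu-1$. Then
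\begin{equation}\label{eq:taylor}
\abs{K_{m}-Q}\le\frac{(m\delta)^{\nu}}{\nu!}(C\nu^{2})^{\nu}\le(CL^{-10})^{4L}\qquad\text{on }\Sigma .
\end{equation}

Step 2. The substitution $s_{i}=(\delta/m)(r_{1}+\dots+r_{i})$ maps $[0,1]^{m}$ into $\Sigma$ and has Jacobian $(\delta/m)^{m}$. Put $\tilde Q(r)=Q(s)$. By \eqref{eq:chaos} and \eqref{eq:taylor},
\[
\|\tilde Q\|_{L^{2}([0,1]^{m})}\le L^{13L/2}\mathcal O+(CL^{-10})^{4L}.
\]
The normalised Legendre polynomial of degree $j$ on $[0,1]$ has coefficients $\pm\sqrt{2j+1}\binom jl\binom{j+l}l$, whose moduli have sum at most $16^{j}$. The polynomial $\tilde Q$ is a combination of at most $2^{5L}$ tensor products of these polynomials, each of total degree less than $4L$. Hence the moduli of the coefficients of $\tilde Q$ have sum at most $C^{L}\|\tilde Q\|_{L^{2}([0,1]^{m})}$. We substitute back $r_{i}=(m/\delta)(s_{i}-s_{i-1})$, with $s_{0}=0$. For $\abs{\alpha}\le L$ this gives
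\[
\abs{\partial^{\alpha}K_{m}(0)}\le\alpha!\,(2m/\delta)^{\abs{\alpha}}C^{L}\|\tilde Q\|_{L^{2}([0,1]^{m})}\le(CL^{14})^{L}\big(L^{13L/2}\mathcal O+(CL^{-10})^{4L}\big).
\]
For large $L$ this implies \eqref{eq:wordbound}.

Step 3. If $\norm{\phi}\le e^{-N}$, then \eqref{eq:interp} holds. Otherwise apply Lemma~\ref{lem:word} to $\mathcal K=\{g_{\sigma}:\tau/2\le\sigma\le T\}$, as Lemma~\ref{lem:rel} allows. With $L=C_{1}N$ we obtain $e^{-L}\le L^{24L}\mathcal O+L^{-24L}$. Hence $\mathcal O\ge L^{-25L}$ for large $N$. Since $\norm{\phi}\le C$, this proves \eqref{eq:interp}.
\end{proof}

\subsection{Transfer from high frequencies}\label{subsec:transfer}

Here $\cP$ is as in (I) or (II). Solutions may be complex, while coefficients remain real. Let $(a,b)\in L^{2}(s,t;\cP)$. We call $\xi\in L^{2}(\Omega;L^{2})$ \emph{attainable on} $[s,t]$ if there are coefficients $(a_{j},b_{j})\to(a,b)$ in $L^{2}(s,t;\cP)$ and deterministic $\phi_{j}\in L^{2}$ such that the corresponding flows satisfy $S_{j}(t,s)\phi_{j}\to\xi$ in $L^{2}(\Omega;L^{2})$. No bound on $\phi_{j}$ is required. The set of attainable elements is closed and is stable under multiplication by scalars.

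In the rest of this subsection $(a,b)\in\cP$ is constant on an interval $[0,\delta]$. The frequencies of $a$ and $b$ span a proper subspace of $\R^{n}$. We can therefore fix $v\in\Z^{n}\setminus\{0\}$ with $\partial_{v}a=\partial_{v}b=0$. A family $(\Psi_{t})_{0<t\le\delta}$ is called \emph{stored} if it has the following three properties. It is continuous in $t$ with values in $L^{2}(\Omega;H^{j})$ for every $j$. It satisfies $\partial_{v}\Psi_{t}=0$. Finally, $e_{Nv}\Psi_{t}$ is attainable on $[0,t]$ for all $t$ and all integers $N\ge1$.

If $\psi$ is smooth and $\partial_{v}\psi=0$, then
\begin{equation}\label{eq:carrier}
S(t,0)(e_{Nv}\psi)=e^{-N^{2}\abs{v}^{2}t}\,e_{Nv}\,S(t,0)\psi .
\end{equation}
Thus the family $S(t,0)\psi$ is stored when $\psi$ is deterministic.

\begin{lemma}[Instantaneous transfer]\label{lem:kick}
Let $(\Psi_{t})$ be stored, and let $P=\sum_{k}e_{k}(c_{k}+d_{k}\partial_{k})$ be a finite sum over $k\in\Z^{n}$ with complex constants $c_{k}$ and $d_{k}$, where $\partial_{k}=k\cdot\nabla$. Then $P\Psi_{t}$ is attainable on $[0,t]$ for every $t\in(0,\delta]$.
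\end{lemma}

\begin{proof}
Since $[\Delta,e_{k}]=e_{k}(2i\partial_{k}-\abs{k}^{2})$, we may rename the constants and write $P=\sum_{k}P_{k}$ with $P_{k}=c_{k}e_{k}+d_{k}[\Delta,e_{k}]$. Fix $t$ and let $0<\eta<t/2$. We modify the coefficients on $(t-\eta,t)$, and we use the shifted time $s\in(0,\eta)$ on this interval. Put $b^{\circ}=0$ in case (I) and $b^{\circ}=b_{0}$ in case (II). Let $Y$ solve the free equation with coefficients $(0,b^{\circ})$ and $Y(0)=\Psi_{t-\eta}$. For an adapted source $F$ let $\mathcal DF$ be the solution of
\[
\dd w=(\Delta w+F)\dd s+b^{\circ}w\dd W,\qquad w(0)=0 .
\]

Step 1. Choose smooth functions $\theta_{k}\ge0$ of integral one, with pairwise disjoint supports in $(0,\eta/4)$. Put
\[
\alpha_{k}=c_{k}\theta_{k}+d_{k}\theta_{k}',\qquad w=\mathcal D\Big(\sum_{k}\alpha_{k}e_{k}Y\Big).
\]
Multiplication by $e_{k}$ commutes with multiplication by $b^{\circ}$. A direct computation therefore gives
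\[
\tilde w:=w-\sum_{k}d_{k}\theta_{k}e_{k}Y=\mathcal D\Big(\sum_{k}\theta_{k}P_{k}Y\Big).
\]
Uniformly in $\eta$, the process $Y$ is bounded in $L^{2}(\Omega;H^{4})$, and $Y(s)-Y(0)=O(\eta^{1/2})$ in $L^{2}(\Omega;H^{2})$. Hence $\tilde w$ is bounded in $L^{2}(\Omega;H^{2})$. In its equation the integrals of $\Delta\tilde w$ and $b^{\circ}\tilde w$ are then $O(\eta^{1/2})$, and the integral of the source is $PY(0)+O(\eta^{1/2})$. Since $w(\eta)=\tilde w(\eta)$,
\begin{equation}\label{eq:kick1}
w(\eta)\longrightarrow P\Psi_{t}\quad\text{in }L^{2}(\Omega;L^{2})\qquad\text{as }\eta\to0 .
\end{equation}

Step 2. Fix $\eta$, put $\lambda=N^{2}\abs{v}^{2}$, and define the real potential
\[
a_{N}(s)=-2e^{(s-\eta/2)\lambda}\operatorname{Re}\sum_{k}\alpha_{k}(s)e_{k-Nv}.
\]
At each time at most one term is nonzero, so $a_{N}(s)$ is a plane wave. Moreover $\abs{a_{N}(s)}_{R}\le Ce^{CN-\eta\lambda/4}\to0$. Hence $(a_{N}(s),b^{\circ})\in\cP$ for large $N$. Let $y$ solve the free equation with these coefficients and with $y(0)=e^{\eta\lambda/2}e_{Nv}\Psi_{t-\eta}$. By \eqref{eq:carrier}, the solution with the same datum and no potential is $y^{0}(s)=e^{(\eta/2-s)\lambda}e_{Nv}Y(s)$, and $y^{0}(\eta)\to0$ as $N\to\infty$. The first correction is
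\[
y^{1}=\mathcal D(-a_{N}y^{0})=w+\mathcal D\Big(\sum_{k}\overline{\alpha_{k}}\,e_{2Nv-k}Y\Big).
\]
For large $N$, every frequency $l$ of the last term satisfies $l\cdot v\ge N\abs{v}^{2}$, because $\partial_{v}b^{\circ}=0$ and $\partial_{v}Y=0$. Thus $\abs{l}^{2}\ge\lambda$, and the energy estimate shows that this term tends to zero in $L^{2}(\Omega;L^{2})$, uniformly in $s$. The remainder $y-y^{0}-y^{1}$ solves the equation with potential $a_{N}$, zero datum and source $-a_{N}y^{1}$, so it also tends to zero. Therefore
\begin{equation}\label{eq:kick2}
y(\eta)\longrightarrow w(\eta)\quad\text{in }L^{2}(\Omega;L^{2})\qquad\text{as }N\to\infty .
\end{equation}

Step 3. Since $\cP$ is bounded, the change of coefficients on $(t-\eta,t)$ has size $O(\eta^{1/2})$ in $L^{2}(0,t;\cP)$. Choose first $\eta$ small in \eqref{eq:kick1} and then $N$ large in \eqref{eq:kick2}. The datum $y(0)$ is attainable on $[0,t-\eta]$ by hypothesis, and $y(\eta)$ depends continuously on it. This proves the lemma.
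\end{proof}

Let $\mu(f)=\hat f(0)$ denote the spatial mean.

\begin{corollary}[Transfer of the mean]\label{cor:mean}
Let $\psi$ be smooth and deterministic with $\partial_{v}\psi=0$. Then $\mu(S(\delta,0)\psi)\,\phi$ is attainable on $[0,\delta]$ for every deterministic $\phi\in L^{2}$.
\end{corollary}

\begin{proof}
Let $(\Psi_{t})$ be stored and let $k\in\Z^{n}$ be orthogonal to $v$. Since $\partial_{Nv+k}\Psi_{t}=\partial_{k}\Psi_{t}$, Lemma~\ref{lem:kick} with the single frequency $Nv+k$ shows that $e_{k}(c+d\partial_{k})\Psi_{t}$ is stored. A second application, with $-k$ and $d=0$, removes the factor $e_{k}$. By factorisation, $Q(-i\partial_{k})\Psi_{t}$ is stored for every polynomial $Q$ in one variable.

For each $r>0$ there are polynomials $Q_{j}$ with
\[
\sup_{l\in\Z}e^{-r\abs{l}}\abs{Q_{j}(l)-\chi_{\{0\}}(l)}\longrightarrow0 .
\]
Indeed, if a summable sequence $(\beta_{l})$ annihilates all sequences $(e^{-r\abs{l}}Q(l))$, then the analytic function $\sum_{l}\beta_{l}e^{-r\abs{l}}e^{ilx}$ vanishes to infinite order at $0$. So $\beta=0$, and these sequences are dense in $c_{0}(\Z)$ by the Hahn--Banach theorem.

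Let $k^{1},\dots,k^{n-1}\in\Z^{n}$ be a basis of $v^{\perp}$. Choose $r$ so small that $r\sum_{\nu}\abs{k^{\nu}\cdot k}\le R\abs{k}_{1}$ for all $k$. Put $\Psi_{t}=S(t,0)\psi$. The frequencies of $\Psi_{\delta}$ lie in $v^{\perp}$, and $\E\norm{M_{R}\Psi_{\delta}}^{2}<\infty$ by Lemma~\ref{lem:smooth}. Hence
\[
\prod_{\nu=1}^{n-1}Q_{j}(-i\partial_{k^{\nu}})\,\Psi_{\delta}\longrightarrow\mu(\Psi_{\delta})\quad\text{in }L^{2}(\Omega;L^{2}).
\]
Each term of this sequence is the final value of a stored family. By Lemma~\ref{lem:kick}, its product with any trigonometric polynomial $\phi$ is attainable. The claim follows because the attainable set is closed.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:obs}}

\begin{proof}
Step 1. Assume that $(a,b)$ does not split and that $g$ is admissible. Fix $t\in[\tau,T]$ and put
\[
\mathcal O^{2}=\E\abs{\langle y(t),g\rangle}^{2},\qquad m_{k}=\E\norm{y(1/k)}^{2}\quad\text{for integers }k\ge2/\tau .
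\]
The increments of $W$ after time $1/k$ are independent of $y(1/k)$. We may therefore apply \eqref{eq:interp} conditionally on $\cF_{1/k}$, with $\phi=y(1/k)$, $\sigma=t-1/k$ and $N=k^{3}$. Lemma~\ref{lem:smooth} gives $\E\abs{y(1/k)}_{\rho}^{2}\le Ce^{Ck^{2}}m_{k+1}$. Hence there is $k_{0}\ge2/\tau$, independent of $y$ and $t$, such that
\[
m_{k}\le e^{-k^{3}}m_{k+1}+e^{Ck^{3}\log k}\,\mathcal O^{2}\qquad\text{for }k\ge k_{0}.
\]
The sequence $(m_{k})$ is bounded. Iteration gives
\[
m_{k_{0}}\le\mathcal O^{2}\sum_{k\ge k_{0}}\exp\Big(Ck^{3}\log k-\sum_{k_{0}\le j<k}j^{3}\Big).
\]
The series converges, because the inner sum grows like $k^{4}/4$. The energy estimate gives $\E\norm{y(s)}^{2}\le Cm_{k_{0}}$ for $s\in[\tau,T]$. This proves \eqref{eq:obs2} and \eqref{eq:obs}.

Step 2. Assume that $(a,b)$ does not split and that $\sum_{j}c_{j}\,g\circ\gamma_{j}=0$ with $c\neq0$. Let $\mathcal N$ be the space of $f\in L^{2}$ with $\sum_{j}c_{j}\,f\circ\gamma_{j}=0$. It is closed, and it is a proper subspace because admissible functions exist. It is invariant under multiplication by $b$. By Lemma~\ref{lem:rel} it is invariant under $e^{\sigma A}$ and contains every $g_{\sigma}$. By self-adjointness, $\mathcal N^{\perp}$ is invariant under the same operators. Take $y_{0}=e^{A}\phi$ with $0\ne\phi\in\mathcal N^{\perp}$. Then $y_{0}$ is smooth and all terms in \eqref{eq:chaos} vanish for this datum. So
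\begin{equation}\label{eq:invisible}
\langle y(t),g\rangle=0\ \text{ almost surely}\quad\text{and}\quad\E y(t)=e^{tA}y_{0}\ne0\qquad\text{for all }t\in(0,T].
\end{equation}
In particular \eqref{eq:obs} fails.

Step 3. Assume that $(a,b)$ splits, and use \eqref{eq:split} with $V^{\perp}$ spanned by integer vectors. Then $V$ is also spanned by integer vectors, so the functions with frequencies in $V$ form an infinite dimensional space. On this space $\Delta-a_{2}$ has orthonormal eigenfunctions $\varphi_{j}$ with eigenvalues $-\lambda_{j}\to-\infty$. Let $Y$ solve \eqref{eq:fwd} with coefficients $(a_{1},b)$ and $Y(0)=1$. Its frequencies lie in $V^{\perp}$. Hence $y_{j}=e^{-\lambda_{j}t}\varphi_{j}Y$ solves \eqref{eq:fwd}, and $\norm{\varphi_{j}Y}=(2\pi)^{-n/2}\norm{Y}$. Moreover $\E Y(\tau)\ne0$, the distribution $g$ has finite order, and each Sobolev norm of $\varphi_{j}$ grows polynomially in $\lambda_{j}$. For large $j$ we obtain
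\[
\E\norm{y_{j}(\tau)}^{2}\ge c\,e^{-2\lambda_{j}\tau},\qquad\E\abs{\langle y_{j}(T),g\rangle}^{2}\le C\lambda_{j}^{C}e^{-2\lambda_{j}T}.
\]
Since $\tau<T$, estimate \eqref{eq:obs} fails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ctrl}}

\begin{proof}
For solutions of \eqref{eq:fwd} and \eqref{eq:bwd}, It\^o's formula gives
\begin{equation}\label{eq:dual1}
\E\langle y(T),z_{T}\rangle-\langle y_{0},z(0)\rangle=\E\int_{I}u(t)\langle y(t),g\rangle\dd t .
\end{equation}
Let $g$ be admissible and choose $\tau>0$ with $\abs{I\cap(\tau,T)}>0$. By \eqref{eq:obs2},
\[
\E\norm{y(T)}^{2}\le C\,\E\int_{I}\abs{\langle y(t),g\rangle}^{2}\dd t .
\]
Thus $\chi_{I}\langle y,g\rangle\mapsto\E\langle y(T),z_{T}\rangle$ is a well defined bounded functional on a subspace of $L^{2}_{\mathbb F}(0,T;\R)$. The Riesz theorem represents it by some $u$. For this control \eqref{eq:dual1} gives $\langle y_{0},z(0)\rangle=0$ for all $y_{0}$, so $z(0)=0$.

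If $g$ is not admissible, take $y$ as in \eqref{eq:invisible} and $z_{T}=y(T)$. Then \eqref{eq:dual1} gives $\langle y_{0},z(0)\rangle=\E\norm{y(T)}^{2}>0$ for every control.
\end{proof}

\subsection{Proof of Proposition \ref{prop:red}}

\begin{proof}
By linearity we may take $y_{0}=0$ in \eqref{eq:ctrl}, and we write $y_{u}$ for the solution. For $\xi\in\cH$ let $z\in C([0,T];L^{2}(\Omega;L^{2}))$ be the solution of \eqref{eq:bwd} with no control and $z_{T}=\xi$. For $\phi\in L^{2}_{\cF_{t}}(\Omega;L^{2})$, duality gives
\begin{equation}\label{eq:dual2}
\E\langle z(t),\phi\rangle=\E\langle\xi,S(T,t)\phi\rangle,\qquad\E\langle\xi,y_{u}(T)\rangle=\E\iint_{D}zu\dd x\dd t .
\end{equation}

Step 1. By the first identity and \eqref{eq:smooth}, $\E\norm{M_{R}z(t)}^{2}<\infty$ for $t<T$. So $z(t)$ is almost surely analytic, and $\E z(t)$ is analytic. Let $J$ be the set of times at which the slice of $D$ has positive measure. An analytic function that vanishes on such a slice is zero. By the second identity, $\xi$ is orthogonal to the states reached by adapted controls if and only if $z(t)=0$ for almost every $t\in J$. Likewise, $\xi$ is orthogonal to the states reached by deterministic controls if and only if $\E z(t)=0$ for almost every $t\in J$.

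Step 2. Assume that $\cR_{0}$ is dense. If $z(t)=0$ for one $t$, then \eqref{eq:dual2} with $\phi=S(t,0)\phi_{0}$ gives $\xi\perp\cR_{0}$, hence $\xi=0$. Adapted controls therefore suffice when $\abs{D}>0$. They clearly do not when $\abs{D}=0$.

Suppose that \eqref{eq:initial} holds and that $\E z(t)=0$ for almost every $t\in J$. These times accumulate at $0$, so $z(0)=\E z(0)=0$ by continuity, and $\xi=0$. Suppose instead that $D$ has no mass before some time $\delta>0$. Then $y_{u}(T)\in\cH_{\delta}$ for every deterministic $u$, and $\cH_{\delta}$ is a proper closed subspace of $\cH$. This proves (1).

Step 3. Assume the hypothesis of (2). If \eqref{eq:terminal} holds and $z(t)=0$ for almost every $t\in J$, then $\xi=z(T)=0$ by continuity, as in \cite{LiuWu}. For the other assertions choose, for $s\in(0,T)$, a nonzero $\xi_{s}\in\cH_{s}$ orthogonal to $\cR_{s}$. By independence,
\begin{equation}\label{eq:cond}
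\E\big[\langle\xi_{s},S(T,s)\phi\rangle\,\big|\,\cF_{s}\big]=0\qquad\text{for all }\phi\in L^{2}_{\cF_{s}}(\Omega;L^{2}).
\end{equation}
If $D$ has no mass after time $s$, then $y_{u}(T)=S(T,s)y_{u}(s)$ is orthogonal to $\xi_{s}$ for every adapted $u$. So \eqref{eq:terminal} is necessary.

Finally take $\xi=W(s)\xi_{s}\ne0$ and a deterministic $\phi$. Then $\E\langle\xi,S(T,t)\phi\rangle$ vanishes for $t\le s$ by \eqref{eq:cond}, and for $t>s$ because $W(s)$ is centred and independent of the other factors. Thus $\E z(t)=0$ for all $t$, and deterministic controls do not suffice for any $D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\begin{proof}
The coefficients do not depend on time and $T$ is arbitrary. By Proposition~\ref{prop:red} it is therefore enough to prove (1). Sections~\ref{subsec:analytic}--\ref{subsec:chaos} and Step 1 of the proof of Theorem~\ref{thm:obs} make no use of the shape of $\Lambda_{0}$. They hold on every flat torus, with frequencies in the dual lattice. We prove (1) for all flat tori by induction on the dimension. In dimension zero the range of $S(T,0)$ is a line, which is not dense.

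Suppose that $(a,b)$ does not split, and choose an admissible $g\in L^{2}$. By \eqref{eq:obs2}, the inequality $\E\norm{\xi}^{2}\le C\,\E\abs{\langle\xi,g\rangle}^{2}$ holds on $S(T,0)L^{2}$, hence on its closure. It fails for every nonzero deterministic $\xi$ orthogonal to $g$. So the range is not dense.

Suppose that $(a,b)$ splits, and use \eqref{eq:split} with $V^{\perp}$ spanned by the frequencies of $a_{1}$ and $b$. The functions with frequencies in $V^{\perp}$ are the functions on a flat torus $\T'$ of lower dimension. Let $\Pi$ be the orthogonal projection onto them. Let $\varphi>0$ be the ground state of $\Delta-a_{2}$, with eigenvalue $-\lambda$. By its uniqueness, $\varphi$ is constant along $V^{\perp}$. Write $\Delta_{V}$ for the Laplacian in the directions of $V$. Since $\Pi\partial_{v}=0$ for $v\in V$, we have $\Pi(\varphi\Delta_{V}f)=\Pi(f\Delta_{V}\varphi)$ for smooth $f$. The projection $\Pi$ commutes with $a_{1}$, with $b$ and with all derivatives. Consequently, if $y$ solves \eqref{eq:fwd}, then $e^{\lambda t}\Pi(\varphi y)$ solves the free equation on $\T'$ with coefficients $(a_{1},b)$. The map $\xi\mapsto\Pi(\varphi\xi)$ is bounded from $\cH$ onto $L^{2}_{\cF_{T}}(\Omega;L^{2}(\T'))$. Density of the range on the original torus would thus imply density on $\T'$, contrary to the induction hypothesis.
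\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

\begin{proof}
By Proposition~\ref{prop:red} it is enough to prove (1). For a real deterministic step function $h$ put
\[
\mathcal E(h)=\exp\Big(\int_{0}^{T}h\dd W-\frac12\int_{0}^{T}h^{2}\dd t\Big).
\]
Let $(a,b)\in L^{2}(0,T;\cP)$ be a step function of time such that $b(t)$ is nonconstant in space for every $t$. Such pairs are dense in $L^{2}(0,T;\cP)$, because the pairs with nonconstant $b$ are dense in $\cP$. We show that $\mathcal E(h)\phi$ is attainable on $[0,T]$ for every $h$ and every $\phi\in L^{2}$.

Step 1. Take a partition $0=t_{0}<\dots<t_{l}=T$ such that $a$, $b$ and $h$ have constant values $a_{j}$, $b_{j}$ and $h_{j}$ on $(t_{j-1},t_{j})$. Put $\delta_{j}=t_{j}-t_{j-1}$ and
\[
\psi_{j}=1+\frac{h_{j}-\mu(b_{j})}{\mu(b_{j}^{2})-\mu(b_{j})^{2}}\,\big(b_{j}-\mu(b_{j})\big),\qquad m_{j}=\mu\big(S(t_{j},t_{j-1})\psi_{j}\big).
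\]
Then $\mu(\psi_{j})=1$ and $\mu(b_{j}\psi_{j})=h_{j}$, and $\psi_{j}$ is constant in every direction in which $b_{j}$ is. By Corollary~\ref{cor:mean}, $m_{j}\phi'$ is attainable on $[t_{j-1},t_{j}]$ for every deterministic $\phi'$.

Suppose that $\xi$ is attainable on $[t_{j},T]$. Choose coefficients on that interval, with flow $S'$, and a deterministic $\phi'$ such that $S'(T,t_{j})\phi'$ is close to $\xi$. By independence,
\[
\E\norm{S'(T,t_{j})(m_{j}\phi')-m_{j}\xi}^{2}=\E m_{j}^{2}\cdot\E\norm{S'(T,t_{j})\phi'-\xi}^{2}.
\]
Now approximate $m_{j}\phi'$ on $[t_{j-1},t_{j}]$. Since $S'(T,t_{j})$ is bounded, $m_{j}\xi$ is attainable on $[t_{j-1},T]$. By backward induction, $m_{1}\cdots m_{l}\,\phi$ is attainable on $[0,T]$.

Step 2. We refine the partition, keeping $a$, $b$ and $h$ fixed. The $\psi_{j}$ range over a fixed finite set of smooth functions. The solution $y(t)=S(t,t_{j-1})\psi_{j}$ therefore satisfies $\E\norm{y(t)-\psi_{j}}^{2}\le C\delta_{j}$ on $[t_{j-1},t_{j}]$. Write $W_{j}=W(t_{j})-W(t_{j-1})$. Taking the spatial mean of the equation gives
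\[
m_{j}=1-\int_{t_{j-1}}^{t_{j}}\mu(a_{j}y)\dd t+\int_{t_{j-1}}^{t_{j}}\mu(b_{j}y)\dd W=1+h_{j}W_{j}+O(\delta_{j})\quad\text{in }L^{2}(\Omega).
\]
For a fine partition put $\tilde m_{j}=m_{j}/\E m_{j}$ and $\mathcal E_{j}=\exp(h_{j}W_{j}-h_{j}^{2}\delta_{j}/2)$. Both variables equal $1+h_{j}W_{j}$ up to a centred error of size $O(\delta_{j})$ in $L^{2}(\Omega)$. Hence each of $\E\tilde m_{j}^{2}$, $\E(\tilde m_{j}\mathcal E_{j})$ and $\E\mathcal E_{j}^{2}$ equals $1+h_{j}^{2}\delta_{j}+O(\delta_{j}^{3/2})$. By independence,
\[
\E\Big|\prod_{j}\tilde m_{j}-\mathcal E(h)\Big|^{2}=\prod_{j}\E\tilde m_{j}^{2}-2\prod_{j}\E(\tilde m_{j}\mathcal E_{j})+\prod_{j}\E\mathcal E_{j}^{2}.
\]
As the mesh tends to zero, all three products converge to $\exp\int_{0}^{T}h^{2}\dd t$, so the left side tends to zero. By Step 1 and closedness, $\mathcal E(h)\phi$ is attainable.

Step 3. Let $h$ range over a countable set of step functions that is dense in $L^{2}(0,T)$, and let $\phi$ range over a real orthonormal basis of $L^{2}$. The products $\mathcal E(h)\phi$ form a countable family $(\xi_{i})$ whose span is dense in $\cH$. Let $\mathcal G_{i,j}$ be the set of coefficients in $L^{2}(0,T;\cP)$ for which the distance from $\xi_{i}$ to $S(T,0)L^{2}$ is less than $1/j$. For a fixed datum, the energy estimate shows that the terminal state depends continuously on the coefficients. So $\mathcal G_{i,j}$ is open. It is dense by Steps 1 and 2, since the complex data used there may be replaced by their real parts. By Baire's theorem, $\bigcap_{i,j}\mathcal G_{i,j}$ is a dense $G_{\delta}$ set. For coefficients in this set, the closure of $S(T,0)L^{2}$ is a linear subspace that contains every $\xi_{i}$. It therefore equals $\cH$.
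\end{proof}

\end{document}
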